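# A Size-Independent Advantage over Random for Maximum Acyclic Subgraph, for Every δ, in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the maximum acyclic subgraph of a directed graph has a $1/2+\delta$ fraction of the edges. The algorithm of Charikar, Makarychev and Makarychev finds an acyclic subgraph with a $1/2+\Omega(\delta/\log n)$ fraction. We remove the dependence on $n$ for every $\delta>0$, at the price of subexponential time. For every $\beta>0$, our algorithm runs in time $2^{n^\beta}$, up to a polynomial factor, and finds a $1/2+c$ fraction, where $c>0$ depends only on $\delta$ and $\beta$. For fixed $\delta$ and $C$, we obtain a constant advantage in randomized polynomial time on unweighted graphs with at least $n^2/\log^C n$ edges. The constants are very small: their reciprocals are of tower type.

## 1 Introduction

We study the following problem.

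**Definition 1.1.** *In* MAX ACYCLIC SUBGRAPH*, the input is a directed graph $G=(V,E)$ on $n$ vertices, with nonnegative edge weights and no loops. The task is to arrange the vertices on a line so that the edges pointing forward have the largest possible weight.*

A random arrangement makes half of the weight point forward, so it is natural to measure a solution against this baseline.

**Definition 1.2.** *The* gain*, or advantage over random, of an arrangement is its forward weight minus its backward weight, divided by the total weight $|E|$.*

Charikar, Makarychev and Makarychev [7] asked whether, given a graph of maximum gain $\delta$, one can find an arrangement of gain $f(\delta)>0$. They gave a polynomial time algorithm with gain $\Omega(\delta/\log n)$. The other classical guarantees also deteriorate on large graphs. Berger and Shor [5] obtain gain $\Omega(1/\sqrt{d_{\max}})$ in unweighted graphs without 2-cycles. Seymour's bound for feedback arc sets [15] helps only when $\delta\ge 1-O(1/(\log n\log\log n))$.

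Guruswami, Manokaran and Raghavendra [11] (see also [10]) proved that achieving any positive $f(\delta)$, for $\delta<1$, is NP-hard under the Unique Games Conjecture. A recent preprint [13] presents a proof of that conjecture. So the question becomes how much time a guarantee $f(\delta)$ requires. Exponential time suffices: split the vertices at random into $k$ equal parts and solve each part exactly. This gives gain about $\delta/k$ in time about $2^{n/k}$.

Unique Games itself has subexponential algorithms, due to Arora, Barak and Steurer [1]. Their method was developed further by Steurer [16], by Barak, Raghavendra and Steurer [4], and by Hopkins, Schramm and Trevisan [12]. It deletes edges until the graph falls into pieces with few large eigenvalues, and then solves each piece. To reach time $2^{n^\beta}$ for small $\beta$, it may delete nearly all the edges.

Such a deletion is affordable when the surviving edges are known to be valuable. A small advantage, however, is a difference between two nearly equal quantities. If 51% of the edges point forward and we keep 1% of the edges, the advantage can disappear. Handling this cancellation is the main task of this paper.

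**Our Results.** Let $\mathrm{tow}_0(y)=y$ and $\mathrm{tow}_{j+1}(y)=2^{\mathrm{tow}_j(y)}$. We write $\mathrm{poly}$ for a polynomial in the input length, whose coefficients may depend on the fixed parameters.

**Theorem 1.3.** *There is an absolute constant $C_0$ with the following property. For every $\beta\in(0,1]$, a deterministic algorithm with running time $2^{n^\beta}\cdot\mathrm{poly}$ finds, in every weighted directed graph of maximum gain $\delta>0$, an arrangement of gain at least*
$$c(\delta,\beta)=1/\mathrm{tow}_{\lceil C_0/\beta\rceil}(1/\delta).$$

The parameters $\delta$ and $\beta$ are unrelated. In particular, the graph need not be close to acyclic, and the exponent $\beta$ need not grow as $\delta$ shrinks. The algorithm is not told $\delta$.

Combined with sampling, Theorem 1.3 also removes the logarithm in *polynomial* time for graphs of inverse polylogarithmic density. Let $w_{\max}$ be the largest edge weight, with parallel edges merged. Define the *sparsity* of $G$ as $\Lambda=n^2w_{\max}/|E|$. For an unweighted graph with $m$ edges, $\Lambda=n^2/m$.

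**Theorem 1.4.** *For all $\delta,\beta\in(0,1]$ there are a constant $c'>0$ and a randomized algorithm with running time $2^{\Lambda^\beta}\cdot\mathrm{poly}$ that, given a graph of maximum gain at least $\delta$, finds an arrangement of gain at least $c'$ with probability at least $2/3$. In particular, for fixed $\delta$ and $C\ge1$, constant gain can be found in polynomial time whenever $\Lambda\le\log^C n$.*

The additive approximation schemes for dense graphs [2, 8] come close to the optimum, but need time at least exponential in a fixed power of $\Lambda$. They are therefore not polynomial once $C$ is large.

Two limitations should be stated. The constants $c$ and $c'$ are tiny, so the improvement over $\delta/\log n$ is asymptotic in $n$. Also, we do not improve the polynomial time guarantee of [7] on sparse graphs.

Section 2 describes the algorithm and reduces Theorem 1.3 to a statement about a semidefinite relaxation. Section 3 proves that statement, and Section 4 proves Theorem 1.4. Section 5 shows that, under the Unique Games Conjecture and the randomized Exponential Time Hypothesis, the gain in the two theorems must depend on $\beta$ and on $C$.

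## 2 Approximation Algorithm

As in [7], we use the skew-symmetric matrix
$$W(u,v)=\mathrm{weight}(u,v)-\mathrm{weight}(v,u).$$
Let $d_u$ be the total weight of the edges at $u$, and let $\mathrm{vol}(S)=\sum_{u\in S}d_u$. Degrees always refer to the original graph, and we assume that they are positive. Note that $\mathrm{vol}(V)=2|E|$.

For a matrix $M$, write $M(S)=\sum_{u,v\in S}M(u,v)$. The *density* of $M$ on a nonempty set $S$ is $|M(S)|/\mathrm{vol}(S)$. We call $M$ *dominated* if it is symmetric, has zero diagonal, and satisfies $\sum_v|M(u,v)|\le d_u$ for all $u$. The symbol $\circ$ denotes the entrywise product.

For an arrangement $\pi$, let $T_\pi(u,v)$ be $1$ if $u$ precedes $v$, $-1$ if $v$ precedes $u$, and $0$ if $u=v$. Then $W\circ T_\pi$ is dominated, and
$$\mathrm{gain}(G,\pi)=(W\circ T_\pi)(V)/\mathrm{vol}(V).$$

A *block* is a set $S$ together with an arrangement $\pi$ of $S$. Its *value* is $(W\circ T_\pi)(S)$. Values of disjoint blocks add up.

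**Lemma 2.1.** *Given disjoint blocks of total value $z$, we can find in polynomial time an arrangement of $V$ with gain at least $z/\mathrm{vol}(V)$.*

*Proof.* Make each uncovered vertex a block of its own. Concatenate the blocks in some order and in the opposite order, keeping their internal arrangements. Edges between blocks contribute opposite amounts in the two cases. Take the better one. □

It is therefore enough to find one block whose value is a constant fraction of its volume, remove it, and repeat. Trevisan [17] uses a recursion of this kind for MAX CUT.

### 2.1 Overview of the Proof

We use a relaxation that specifies joint distributions for the positions of small sets of vertices. The simplest rounding draws every position independently. Following [4, 14], we first condition on a few positions, after which a random pair of vertices is almost independent. The endpoints of an *edge* may still be correlated, so independent rounding may still fail.

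Suppose that it fails, and let $M$ be the signed matrix of rounding errors. We construct a positive semidefinite matrix $Y$ whose entries are small on average, but noticeable wherever the error is noticeable. It compares quantiles rather than positions. Hence "noticeable" does not depend on the number of distance scales, which is the source of the logarithm in [7].

The entries of $M\circ Y$ may sum to zero because of cancellation. But for a large constant $K$, the quantity $1-(1-Y(u,v))^K$ is close to $1$ on all the edges that matter, and multiplying by it nearly preserves the signed sum. Expanding this polynomial, we find an entrywise power of $Y$ that correlates with $M$.

A signed version of the random walk argument of [1, 16] then gives a polynomially smaller set on which $M$ has constant density. On that set, either independent rounding has a constant advantage, or the relaxation does. The advantage may be negative, which is just as good, since a block can be reversed. If it is the relaxation that has the advantage, we repeat the argument inside the smaller set. This can happen only $O(1/\beta)$ times.

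### 2.2 The Relaxation

Each vertex $u$ has a position $x_u\in[n]$, and ties are allowed.

**Definition 2.2.** *A* level-$r$ solution *assigns a distribution on $[n]^A$ to each set $A$ of at most $r$ vertices. These distributions agree on common subsets. Moreover, for each assignment $\sigma$ of positions to at most $r-2$ vertices, the matrix*
$$\big(\Pr[\sigma,\ x_u=p,\ x_v=p']\big)_{(u,p),(v,p')}$$
*is positive semidefinite.*

Every arrangement gives such a solution. Conditioning on an assignment to $j$ vertices that has positive probability gives a level-$(r-j)$ solution.

A solution of level at least 2 defines two skew-symmetric matrices:
$$X(u,v)=\mathbb E\,\mathrm{sgn}(x_v-x_u),\qquad \bar X(u,v)=\mathbb E\,\mathrm{sgn}(\bar x_v-\bar x_u).$$
Here the $\bar x_u$ are independent and have the same marginals as the $x_u$. Both $W\circ X$ and $W\circ\bar X$ are dominated. A superscript $\sigma$ indicates conditioning on $\sigma$.

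The level-$r$ solutions form a semidefinite program of size $n^{O(r)}$. The uniform product distribution lies in its relative interior, at distance $n^{-O(r)}$ from the boundary. So the ellipsoid method finds a feasible solution that maximizes $(W\circ X)(U)$, up to an additive $\mathrm{vol}(U)/n$, in time $n^{O(r)}\cdot\mathrm{poly}$.

We fix the parameters
$$N=n^2,\qquad b=\beta/8,\qquad k=\lceil N^{2b}\rceil,\qquad D=\lfloor 4/b\rfloor+1,\qquad r=Dk+2.$$
Thus $r=O(n^{\beta/2}/\beta)$. A vertex is *heavy* if $d_u\ge\mathrm{vol}(V)/N$. The following theorem, proved in Section 3, is the core of the analysis.

**Theorem 2.3.** *For all $\delta,\beta\in(0,1]$ there are $\eta>0$ and $n_0$, with $1/\eta$ and $n_0$ at most $\mathrm{tow}_{O(1/\beta)}(1/\delta)$, such that the following holds for $n\ge n_0$. Let $U$ be a nonempty set of heavy vertices. Suppose that, for some level-$r$ solution, $W\circ X$ has density at least $\delta/4$ on $U$. Then there are an assignment $\sigma$ to at most $r-2$ vertices, of positive probability, and a nonempty set $S\subseteq U$ on which $W\circ\bar X^\sigma$ has density at least $\eta$.*

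### 2.3 Implementation

The algorithm tries every $\sigma$ and looks for $S$ with an eigenvector computation. It uses the next lemma, a weak form of the converse to the expander mixing lemma of Bilu and Linial [6]. The Appendix contains a proof.

**Lemma 2.4.** *Let $M$ be dominated, let $\theta\in(0,1]$, and let $f\ne0$ satisfy $|f^TMf|\ge\theta\sum_ud_uf_u^2$. Then $M$ has density at least $2^{-14/\theta}$ on some nonempty subset of the support of $f$. Such a subset can be found in time polynomial in the input length and $1/\theta$.*

Given a nonempty set $U$ of heavy vertices, we find a block in $U$ as follows.

1. Compute a level-$r$ solution that maximizes $(W\circ X)(U)$ up to $\mathrm{vol}(U)/n$.
2. For each assignment $\sigma$ of positive probability to at most $r-2$ vertices, let $M^\sigma=W\circ\bar X^\sigma$. Find $f$ supported on $U$ that maximizes $|f^TM^\sigma f|/\sum_ud_uf_u^2$ within a factor of 2. If this quotient is at least $1/n$, apply Lemma 2.4 with $\theta$ equal to the quotient.
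3. Keep the pair $(\sigma,S)$ of largest density. If step 2 produced no set, return a single vertex of $U$.
4. Arrange $S$ so that the block has value at least $|M^\sigma(S)|$.

For step 4, observe that $M^\sigma(S)$ is the expectation of $\sum_{u,v\in S}W(u,v)\,\mathrm{sgn}(\bar x_v-\bar x_u)$ over independent positions. The method of conditional expectations, followed by a reversal if needed, gives positions for which this sum is at least $|M^\sigma(S)|$. Break the ties by a fixed order or by its reverse, whichever contributes a nonnegative amount.

The full algorithm starts with $U$ equal to the set of all heavy vertices. It finds a block, removes it from $U$, and repeats until $U$ is empty. It then applies Lemma 2.1. As a second candidate, it applies Lemma 2.1 to the best block of two vertices. It returns the better arrangement.

*Proof of Theorem 1.3.* The running time is $n^{O(n^{\beta/2}/\beta)}\cdot\mathrm{poly}\le2^{n^\beta}\cdot\mathrm{poly}$. Take $\eta$ and $n_0$ from Theorem 2.3, and increase $n_0$ so that $n_0\ge\max(8/\delta,2/\eta)$.

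Some pair of vertices has $|W(u,v)|\ge\delta|E|/n^2$. So if $n<n_0$, the second candidate has gain at least $\delta/n_0^2$.

Now let $n\ge n_0$, and let $\pi$ be an optimal arrangement. Consider an iteration in which $\mathrm{vol}(V\setminus U)\le\frac\delta4\mathrm{vol}(V)$. Then
$$(W\circ T_\pi)(U)\ge\delta\,\mathrm{vol}(V)-2\,\mathrm{vol}(V\setminus U)\ge\tfrac\delta2\mathrm{vol}(U).$$
Hence the solution of step 1 has density at least $\delta/2-1/n\ge\delta/4$ on $U$. By Theorem 2.3, for some $\sigma$ there is an indicator vector with quotient at least $\eta$. Step 2 finds a vector with quotient at least $\eta/2$. So the block $S$ has value at least $2^{-28/\eta}\mathrm{vol}(S)$.

The vertices that are not heavy have volume at most $\mathrm{vol}(V)/n\le\frac\delta8\mathrm{vol}(V)$. Therefore the blocks found in such iterations have total volume at least $\frac\delta8\mathrm{vol}(V)$. By Lemma 2.1, the gain is at least $2^{-28/\eta}\delta/8$.

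In both cases the gain is at least $1/\mathrm{tow}_{O(1/\beta)}(1/\delta)$. □

## 3 Localizing a Signed Advantage

In this section we prove Theorem 2.3, using four lemmas. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. When a set $U$ is given, we write $\mu_u=d_u/\mathrm{vol}(U)$ for $u\in U$.

The first lemma is the conditioning argument of [4, 14]. Its proof is in the Appendix.

**Lemma 3.1.** *Consider a solution of level at least $k+2$ for which $W\circ X$ has density at least $\alpha>0$ on $U$. There is an assignment $\sigma$ to fewer than $k$ vertices, of positive probability, such that $W\circ X^\sigma$ has density at least $\alpha/2$ on $U$ and*
$$\sum_{u,v\in U}\mu_u\mu_v\,I^\sigma(x_u;x_v)\le\frac{4\ln n}{\alpha k}.$$

The second lemma bounds the error of independent rounding, with no dependence on the number of positions.

**Lemma 3.2.** *For every solution of level at least 2 and every integer $q\ge1$, there is a positive semidefinite matrix $Y$ such that, for all $u,v$,*
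$$0\le Y(u,v)\le\min\{1,\,2I(x_u;x_v)\},\qquad |X(u,v)-\bar X(u,v)|\le\frac4q+q\sqrt{Y(u,v)}.$$

*Proof.* For each $u$, divide $[0,1)$ into consecutive half-open intervals $J_{u,1},\dots,J_{u,n}$, where $J_{u,p}$ has length $\Pr[x_u=p]$. Given $x_u$, choose $s_u$ uniformly in $J_{u,x_u}$, using fresh randomness for each vertex. Then $s_u$ is uniform in $[0,1)$, and $x_u=g_u(s_u)$ for a nondecreasing function $g_u$.

For $i\in[q]$, let $B_i=[\frac{i-1}q,\frac iq)$ and $\varphi_{u,i}(x_u)=\Pr[s_u\in B_i\mid x_u]$. These functions are nonnegative, and their sum over $i$ is 1. Define
$$C_{uv}(i,j)=\mathrm{Cov}\big(\varphi_{u,i}(x_u),\varphi_{v,j}(x_v)\big),\qquad Y(u,v)=\sum_{i,j}C_{uv}(i,j)^2.$$

By Definition 2.2, there are vectors $e_{u,p}$ with $\langle e_{u,p},e_{v,p'}\rangle=\Pr[x_u=p,x_v=p']$. All inner products between the sums $\sum_pe_{u,p}$ equal 1, so these sums are one and the same unit vector $e$. Let $z_{u,i}$ be the component of $\sum_p\varphi_{u,i}(p)e_{u,p}$ orthogonal to $e$. Then $C_{uv}(i,j)=\langle z_{u,i},z_{v,j}\rangle$. Hence $Y$ is the Gram matrix of the vectors $\sum_iz_{u,i}\otimes z_{u,i}$. Each of them has length at most
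$$\sum_i\|z_{u,i}\|^2\le\sum_i\mathbb E\,\varphi_{u,i}(x_u)=1.$$
So $Y$ is positive semidefinite, with entries in $[0,1]$. By Pinsker's inequality,
$$\sqrt{Y(u,v)}\le\sum_{i,j}|C_{uv}(i,j)|\le\sum_{p,p'}\big|\Pr[x_u=p,x_v=p']-\Pr[x_u=p]\Pr[x_v=p']\big|\le\sqrt{2I(x_u;x_v)}.$$

It remains to bound the error, which is zero if $u=v$. For $u\ne v$, the point $(s_u,s_v)$ falls in the square $B_i\times B_j$ with probability $q^{-2}+C_{uv}(i,j)$. Let $F^+(i,j)$ and $F^-(i,j)$ be the maximum and minimum on this square of
$$F(s,s')=\mathrm{sgn}\big(g_v(s')-g_u(s)\big).$$
This function is nonincreasing in $s$ and nondecreasing in $s'$, so $F^+(i,j)\le F^-(i-1,j+1)$. Thus the differences $F^+-F^-$ sum to at most 2 along each of the $2q-1$ diagonals on which $i+j$ is constant. Consequently,
$$\begin{aligned}X(u,v)-\bar X(u,v)&\le\sum_{i,j}\big(q^{-2}+C_{uv}(i,j)\big)F^+(i,j)-\sum_{i,j}q^{-2}F^-(i,j)\\&\le\frac4q+\sum_{i,j}|C_{uv}(i,j)|\le\frac4q+q\sqrt{Y(u,v)}.\end{aligned}$$
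Exchanging $u$ and $v$ gives the other direction. □

The third lemma adapts the random walk argument of Arora, Barak and Steurer [1] and Steurer [16]. We run the walk with a signed matrix, so that the set it produces has a large *signed* sum.

**Lemma 3.3.** *Let $U$ be a nonempty set of heavy vertices, let $M$ be dominated, and let $Y$ be positive semidefinite with diagonal entries at most 1. Let $\lambda\in(0,1/2]$ satisfy $N\ge\lambda^{-64/b^2}$. Suppose that*
$$|(M\circ Y)(U)|\ge\lambda\,\mathrm{vol}(U)\qquad\text{and}\qquad\sum_{u,v\in U}\mu_u\mu_vY(u,v)^2\le N^{-b}.$$
*Then there is a nonempty $S\subseteq U$ with $\mathrm{vol}(S)\le N^{-b/4}\mathrm{vol}(U)$ on which $M$ has density at least $2^{-14\lambda^{-6/b}}$.*

*Proof.* We work with functions on $U$, and take norms and inner products with respect to $\mu$. Define
$$(Pg)(u)=\frac1{d_u}\sum_{v\in U}M(u,v)g(v).$$
Then $\langle g,Pg'\rangle=g^TMg'/\mathrm{vol}(U)$, so $P$ is self-adjoint. Since $M$ is dominated, $P$ is a contraction in both $\|\cdot\|_1$ and $\|\cdot\|_2$. Put
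$$t=\Big\lfloor\frac{b\ln N}{8\ln(1/\lambda)}\Big\rfloor,\qquad\theta=\lambda^{4/b}\le\frac1{16}.$$
The number inside the floor is at least 1, so $t$ is at least half of it. It follows that
$$\lambda^{2t}\ge N^{-b/4},\qquad N^{-1/(4t)}\ge\theta.\tag{1}$$

*A walk that stays concentrated.* Write the restriction of $Y$ to $U$ as $\sum_jy_jy_j^T$. Then $\sum_j\|y_j\|_2^2\le1$ and $|\sum_j\langle y_j,Py_j\rangle|\ge\lambda$. Expanding the $y_j$ in an eigenbasis of $P$ and applying Jensen's inequality, we get
$$\sum_j\langle y_j,P^{2t}y_j\rangle\ge\lambda^{2t}.$$
For $w\in U$, let $h_{w,s}=P^s(\mathbf 1_w/\mu_w)$. The left side above equals $\sum_{w,u}\mu_w\mu_uY(w,u)h_{w,2t}(u)$. By the Cauchy–Schwarz inequality, it is at most
$$N^{-b/2}\Big(\sum_w\mu_w\|h_{w,2t}\|_2^2\Big)^{1/2}.$$
So by (1), some $w$ has $\|h_{w,2t}\|_2\ge N^{b/4}$. Fix this $w$ and write $h_s=h_{w,s}$. Since $w$ is heavy, $\mu_w\ge1/N$, and therefore
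$$N^{1/2}\ge\|h_0\|_2\ge\|h_1\|_2\ge\dots\ge\|h_{2t}\|_2\ge N^{b/4},\qquad\|h_s\|_1\le1.$$

*A step that loses little.* By (1), some $s<2t$ satisfies
$$\|h_{s+1}\|_2\ge N^{-1/(4t)}\|h_s\|_2\ge\theta\|h_s\|_2.$$
Let $g=h_s/\|h_s\|_2$, $g'=h_{s+1}/\|h_{s+1}\|_2$, and $g_\pm=(g\pm g')/2$. Then
$$\langle g_+,Pg_+\rangle-\langle g_-,Pg_-\rangle=\langle g',Pg\rangle=\frac{\|h_{s+1}\|_2}{\|h_s\|_2}\ge\theta.$$
Hence some $h\in\{g_+,g_-\}$ satisfies
$$|\langle h,Ph\rangle|\ge\theta/2,\qquad\|h\|_2\le1,\qquad\|h\|_1\le N^{-b/4}.$$

*Truncation.* Obtain $f$ from $h$ by setting to zero all entries of absolute value less than 1. The support of $f$ has $\mu$-measure at most $\|h\|_1\le N^{-b/4}$. Also $\|h-f\|_2^2\le\|h\|_1$, so
$$\|h-f\|_2\le N^{-b/8}\le\theta^2\le\theta/16.$$
Therefore
$$|\langle f,Pf\rangle|\ge\theta/2-2\|h-f\|_2\ge\theta/4\ge\lambda^{6/b}\|f\|_2^2.$$
In particular $f\ne0$, and $|f^TMf|\ge\lambda^{6/b}\sum_ud_uf_u^2$. Lemma 2.4 gives the required set. □

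The last lemma deals with cancellation and combines the other three. For $\alpha\in(0,1]$, define
$$q=\lceil64/\alpha\rceil,\qquad K=q^4,\qquad\lambda(\alpha)=2^{-K}\alpha/16,\qquad\psi(\alpha)=2^{-14\lambda(\alpha)^{-6/b}}.$$
Note that $\psi(\alpha)\le\alpha/4$.

**Lemma 3.4.** *Suppose that*
$$N\ge\lambda(\alpha)^{-64/b^2}\qquad\text{and}\qquad N^b\ge8\ln n/\alpha.\tag{2}$$
*Consider a solution of level at least $k+2$ for which $W\circ X$ has density at least $\alpha$ on a nonempty set $U$ of heavy vertices. Then there are an assignment $\sigma$ to fewer than $k$ vertices, of positive probability, and a nonempty $S\subseteq U$ such that one of the following holds:*

*(i) $W\circ\bar X^\sigma$ has density at least $\psi(\alpha)$ on $S$;*

*(ii) $W\circ X^\sigma$ has density at least $\psi(\alpha)$ on $S$, and $\mathrm{vol}(S)\le N^{-b/4}\mathrm{vol}(U)$.*

*Proof.* Take $\sigma$ from Lemma 3.1. If $W\circ\bar X^\sigma$ has density at least $\alpha/4$ on $U$, then (i) holds with $S=U$. Otherwise the dominated matrix
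$$M=\tfrac12\,W\circ(X^\sigma-\bar X^\sigma)$$
has density at least $\alpha/8$ on $U$.

Let $Y$ be the matrix given by Lemma 3.2 for the conditioned solution. For $y\in[0,1]$ we have $\sqrt y\,(1-y)^K\le\sqrt y\,e^{-Ky}\le K^{-1/2}=q^{-2}$. Hence
$$|M(u,v)|\,(1-Y(u,v))^K\le|W(u,v)|\Big(\frac2q+\frac1{2q}\Big)\le\frac\alpha{16}|W(u,v)|.$$
Summing over $u,v\in U$, we obtain
$$\Big|\sum_{u,v\in U}M(u,v)\big(1-(1-Y(u,v))^K\big)\Big|\ge\frac\alpha{16}\mathrm{vol}(U).$$

The polynomial $1-(1-y)^K$ has no constant term, and the absolute values of its coefficients sum to less than $2^K$. So for some $1\le i\le K$, the $i$-th entrywise power $Y^{\circ i}$ satisfies
$$|(M\circ Y^{\circ i})(U)|\ge\lambda(\alpha)\,\mathrm{vol}(U).$$
By the Schur product theorem, $Y^{\circ i}$ is positive semidefinite. Its diagonal entries are at most 1. By Lemmas 3.1 and 3.2 and by (2),
$$\sum_{u,v\in U}\mu_u\mu_vY(u,v)^{2i}\le\sum_{u,v\in U}\mu_u\mu_vY(u,v)\le\frac{8\ln n}{\alpha k}\le N^{-b}.$$

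Lemma 3.3 now gives a nonempty $S\subseteq U$ with $\mathrm{vol}(S)\le N^{-b/4}\mathrm{vol}(U)$ on which $M$ has density at least $\psi(\alpha)$. Since $M$ is half the difference of $W\circ X^\sigma$ and $W\circ\bar X^\sigma$, one of these two matrices has density at least $\psi(\alpha)$ on $S$. □

*Proof of Theorem 2.3.* Let $\alpha_0=\delta/4$, $\alpha_{j+1}=\psi(\alpha_j)$, and $\eta=\alpha_D$. Choose $n_0$ so that (2) holds for $\alpha_0,\dots,\alpha_{D-1}$ whenever $n\ge n_0$.

Apply Lemma 3.4 to $U$ with $\alpha_0$. If outcome (ii) occurs, apply it again to the conditioned solution and the set $S$, with $\alpha_1$. Continue in this way for at most $D$ applications. Each uses fewer than $k$ levels, so $r=Dk+2$ levels suffice.

Outcome (ii) cannot occur $D$ times. That would give a nonempty set of heavy vertices of volume at most $N^{-Db/4}\mathrm{vol}(V)<\mathrm{vol}(V)/N$. So outcome (i) occurs, with density at least $\alpha_D=\eta$. Take $\sigma$ to be the union of the assignments used.

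Finally, we bound the constants. We have $\log_2(1/\lambda(\alpha))=O(\alpha^{-4})$, and so
$$1/\psi(\alpha)\le2^{2^{O(\alpha^{-4}/\beta)}}\le\mathrm{tow}_{O(1)}\big(\max(1/\alpha,1/\beta)\big).$$
Since $D=O(1/\beta)$ and $1/\beta\le\mathrm{tow}_{\lceil1/\beta\rceil}(1)$, we get $1/\eta\le\mathrm{tow}_{O(1/\beta)}(1/\delta)$. Using $\ln n\le n^b/b$, we see that (2) holds at every step once
$$n\ge\max\big\{\lambda(\eta)^{-32/b^2},\ (8/(b\eta))^{1/b}\big\}.$$
This gives a bound of the same form for $n_0$. □

## 4 Polynomial Time on Mildly Dense Graphs

We now prove Theorem 1.4. We run the algorithm of Theorem 1.3 on a random sample whose size is polynomial in $\Lambda$, and extend the result to all of $V$. The extension uses the two-level sampling argument of Goldreich, Goldwasser and Ron [9] (see also [3]).

Let $F(u,v)=n^2W(u,v)/\mathrm{vol}(V)$. For independent uniform vertices $u,v$,
$$|F(u,v)|\le\Lambda,\qquad\mathbb E|F(u,v)|\le1,\qquad\mathbb E\,F(u,v)T_\pi(u,v)=\mathrm{gain}(G,\pi).$$
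For integers $p,y$, let $\chi(p,y)=1$ if $p\le y$, and $\chi(p,y)=-1$ otherwise. Set
$$\gamma=\tfrac\delta2\,c(\delta/4,\beta/10),\qquad\varepsilon=\gamma/10,\qquad R=\lceil(C_1\Lambda/\gamma)^5\rceil,\qquad s=\lceil10\Lambda^2\varepsilon^{-2}\ln R\rceil,$$
where $C_1$ is a large absolute constant.

**Lemma 4.1.** *Suppose that the maximum gain is at least $\delta$. In time $2^{\Lambda^\beta}\cdot\mathrm{poly}$ we can find, with probability at least $2/3$, functions $p,y:V\to\mathbb Z$ such that*
$$\mathbb E_{u,v}\,F(u,v)\,\chi(p(u),y(v))\ge\gamma/2.$$

*Proof.* Sample vertices $a_1,\dots,a_R,b_1,\dots,b_R$ uniformly and independently. Form a bipartite graph $H$ on $2R$ vertices, one for each sample. Join $a_i$ and $b_j$ by an edge of weight $|F(a_i,b_j)|$, directed from $a_i$ to $b_j$ exactly when $F(a_i,b_j)>0$.

*Solving the sample.* Let $\pi$ be optimal for $G$. If a function is bounded by $\Lambda$ in absolute value, its average over the $R^2$ pairs $(a_i,b_j)$ has variance at most $2\Lambda^2/R$. By Chebyshev's inequality, with probability at least $0.9$,
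$$\frac1{R^2}\sum_{i,j}F(a_i,b_j)T_\pi(a_i,b_j)\ge\frac\delta2,\qquad\frac1{R^2}\sum_{i,j}|F(a_i,b_j)|\le2.$$
In that case $H$ has maximum gain at least $\delta/4$ and total weight at least $\delta R^2/2$.

Apply Theorem 1.3 to $H$ with exponent $\beta/10$. Since $(2R)^{\beta/10}=O_{\delta,\beta}(\Lambda^{\beta/2})$, this takes time $2^{\Lambda^\beta}\cdot\mathrm{poly}$. Let $\rho(i)\in[R]$ be the rank of $a_i$ among $a_1,\dots,a_R$ in the resulting arrangement. For $0\le t\le R$, put
$$z_j(t)=\frac1R\sum_iF(a_i,b_j)\,\chi(\rho(i),t).$$
This is the normalized contribution of $b_j$ when exactly $t$ of the $a_i$ precede it. Hence
$$\frac1R\sum_j\max_tz_j(t)\ge\gamma.$$

*Compressing the solution.* For every tuple $\tau=(i_1,\dots,i_s)$ of distinct indices and every $v\in V$, let $y_\tau(v)$ be the least $y\in\{0,\dots,s\}$ that maximizes
$$\sum_{l=1}^sF(a_{i_l},v)\,\chi(l,y).$$
The function $y_\tau$ depends only on $a_{i_1},\dots,a_{i_s}$.

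The algorithm picks a uniformly random set of $s$ indices, sorts it by $\rho$ to get $\tau$, and sets $y=y_\tau$. Estimate each $z_j(t)$ by averaging over these $s$ indices only. Hoeffding's inequality holds for sampling without replacement, so each estimate errs by more than $\varepsilon$ with probability at most $2R^{-5}$. Thus, with probability at least $0.9$, all $R(R+1)$ estimates are within $\varepsilon$.

Let $t_0=0$ and $t_l=\rho(i_l)$. The estimate of $z_j(t)$ is maximized at $t=t_{y(b_j)}$, so
$$z_j(t_{y(b_j)})\ge\max_tz_j(t)-2\varepsilon.$$
Let $p_i$ be the least $l$ with $t_l\ge\rho(i)$, or $s+1$ if there is none. Then $\chi(\rho(i),t_l)=\chi(p_i,l)$ for all $l$, and therefore
$$\frac1{R^2}\sum_{i,j}F(a_i,b_j)\,\chi(p_i,y(b_j))\ge\gamma-2\varepsilon.\tag{3}$$

*Passing to the whole graph.* Define
$$\Phi_\tau(u)=\max_{p\in[s+1]}\mathbb E_v\,F(u,v)\,\chi(p,y_\tau(v)).$$
We claim that, with probability at least $0.9$, the following hold simultaneously for all tuples $\tau$, all $i\in[R]$ and all $p\in[s+1]$:
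$$\frac1R\sum_jF(a_i,b_j)\,\chi(p,y_\tau(b_j))\le\Phi_\tau(a_i)+\varepsilon,\tag{4}$$
$$\frac1R\sum_{i'}\Phi_\tau(a_{i'})\le\mathbb E_u\Phi_\tau(u)+2\varepsilon.\tag{5}$$

For (4), condition on $a_1,\dots,a_R$ and apply Hoeffding's inequality to the $b_j$. For (5), condition on the samples indexed by $\tau$. They contribute at most $2\Lambda s/R\le\varepsilon$ to the deviation, and Hoeffding's inequality applies to the others. Each single inequality fails with probability at most $\exp(-\varepsilon^2R/(2\Lambda^2))$. There are at most $R^{s+3}$ of them, and
$$(s+3)\ln R=O(\Lambda^2\varepsilon^{-2}\ln^2R).$$
So the union bound proves the claim when $C_1$ is large.

With probability at least $0.7$, inequalities (3), (4) and (5) all hold. For the chosen $\tau$ they give $\mathbb E_u\Phi_\tau(u)\ge\gamma-5\varepsilon=\gamma/2$. Let $p(u)$ attain the maximum in the definition of $\Phi_\tau(u)$. Since $\Lambda\le n^2$, all steps other than the call to Theorem 1.3 take polynomial time. □

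*Proof of Theorem 1.4.* Take $p$ and $y$ from Lemma 4.1. For a uniformly random partition $V=A\cup B$,
$$\mathbb E\Big[\,2\sum_{u\in A,\,v\in B}W(u,v)\,\chi(p(u),y(v))\Big]=\frac12\sum_{u,v}W(u,v)\,\chi(p(u),y(v))\ge\frac\gamma4\mathrm{vol}(V).$$
Use conditional expectations to find a partition that achieves this bound. Place each $u\in A$ at $p(u)-1/2$ and each $v\in B$ at $y(v)$, and break ties arbitrarily. Let $\pi$ be the resulting arrangement, and let $M=W\circ T_\pi$.

For $u\in A$ and $v\in B$ we have $T_\pi(u,v)=\chi(p(u),y(v))$. Hence
$$M(V)-M(A)-M(B)\ge\tfrac\gamma4\mathrm{vol}(V).$$
So one of $V$, $A$, $B$, arranged by $\pi$ or by its reverse, is a block of value at least $\frac\gamma{12}\mathrm{vol}(V)$. Lemma 2.1 gives gain at least $c'=\gamma/12$. For the last sentence of the theorem, take $\beta=1/C$. □

## 5 Lower Bound

Known hardness results show that the gain cannot be made independent of $\beta$ in Theorem 1.3, or of $C$ in Theorem 1.4. We use the theorem of [11]: under the Unique Games Conjecture, for every $\varepsilon>0$ it is NP-hard to distinguish weighted graphs of maximum gain at least $1-\varepsilon$ from those of maximum gain at most $\varepsilon$.

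**Proposition 5.1.** *Assume the Unique Games Conjecture and the randomized Exponential Time Hypothesis. For all $\delta,c\in(0,1)$ there is $\beta_0>0$ such that no randomized algorithm finds gain $c$ in weighted graphs of maximum gain at least $\delta$*

*(a) in time $2^{n^{\beta_0}}\cdot\mathrm{poly}$, or*

*(b) in polynomial time, under the promise $\Lambda\le(\log_2n)^{2/\beta_0}$.*

*Proof.* Take $\varepsilon<\min(c,1-\delta)$. The reduction maps a 3SAT formula with $v$ variables to a graph with $n'\le v^a$ vertices, for some constant $a$. An algorithm that finds gain $c$ decides the formula. Let $\beta_0=1/(2a)$. An algorithm as in (a) would solve 3SAT in time $2^{O(\sqrt v)}$.

For (b), replace each vertex by $2^{\lceil(n')^{\beta_0}\rceil}$ copies, and each edge by edges of the same weight between all copies of its endpoints. The maximum gain does not decrease, since the copies of a vertex can be placed consecutively. It does not increase, since keeping one random copy of each vertex preserves the gain of an arrangement in expectation.

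The sparsity is also unchanged. It is at most $(n')^2\le(\log_2n)^{2/\beta_0}$, where $n$ is the new number of vertices. Time polynomial in $n$ is again $2^{O(\sqrt v)}$. □

Under these assumptions, then, no algorithm achieves a guarantee $f(\delta)$ in time $2^{n^{o(1)}}$. We do not know whether the tower in Theorem 1.3 can be replaced by $\delta^{O_\beta(1)}$.

## 6 Appendix

Here we prove the two standard lemmas used above.

*Proof of Lemma 2.4.* Let $\ell=\lceil4/\theta\rceil\le5/\theta$. Give each $u$ in the support of $f$ the level $\lfloor\log_2|f_u|\rfloor$. Divide the integers into runs of $\ell$ consecutive levels, using a uniformly random one of the $\ell$ shifts. This divides the support into groups.

Two vertices whose levels differ by $j\ge1$ are separated with probability at most $j/\ell$. They satisfy $|f_uf_v|\le2^{1-j}(f_u^2+f_v^2)$. Since $j2^{1-j}\le1$, the expected sum of $|M(u,v)f_uf_v|$ over separated pairs is at most
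$$\frac1\ell\sum_{u,v}|M(u,v)|(f_u^2+f_v^2)\le\frac\theta2\sum_ud_uf_u^2.$$
So for some shift and some group $B$, the restriction $f_B$ satisfies
$$|f_B^TMf_B|\ge\frac\theta2\sum_{u\in B}d_uf_u^2.$$

Let $a=f_B/\max_{u\in B}|f_u|$. Then $2^{-\ell}\le|a_u|\le1$ on $B$, so $|a^TMa|\ge\frac\theta24^{-\ell}\mathrm{vol}(B)$. Since $M$ has zero diagonal, $a^TMa$ is affine in each coordinate. We can therefore move the coordinates in $B$ to $\pm1$, one at a time, without decreasing $|a^TMa|$.

Let $B^+$ and $B^-$ be the resulting sign classes. Then
$$a^TMa=2M(B^+)+2M(B^-)-M(B).$$
Hence some $S\in\{B^+,B^-,B\}$ has
$$|M(S)|\ge\frac\theta{10}4^{-\ell}\mathrm{vol}(B)\ge2^{-14/\theta}\mathrm{vol}(S).$$
This set is nonempty because $M(S)\ne0$. Trying all shifts and groups finds it. □

*Proof of Lemma 3.1.* Draw $w_1,\dots,w_k$ independently from $\mu$. For each $u$, the variables $x_u,x_{w_1},\dots,x_{w_k}$ have a joint distribution. The chain rule gives
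$$\sum_{t=0}^{k-1}I(x_u;x_{w_{t+1}}\mid x_{w_1},\dots,x_{w_t})\le\ln n.$$
Choose $t$ uniformly from $\{0,\dots,k-1\}$, and let $\sigma$ be a random outcome of $x_{w_1},\dots,x_{w_t}$. Averaging over $u\sim\mu$, we get
$$\mathbb E\sum_{u,v\in U}\mu_u\mu_v\,I^\sigma(x_u;x_v)\le\frac{\ln n}k.$$
By Markov's inequality, the information bound of the lemma fails with probability at most $\alpha/4$.

Let $Z=\pm(W\circ X^\sigma)(U)/\mathrm{vol}(U)$, with the sign chosen to be that of $(W\circ X)(U)$. Since $\mathbb E X^\sigma=X$, we have $\mathbb EZ\ge\alpha$. Also $Z\le1$, so $Z\ge\alpha/2$ with probability at least $\alpha/2$. Thus some $\sigma$ satisfies both requirements. □
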